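\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\calJ}{{\cal J}}
\newcommand{\calK}{{\cal K}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\fracpart}[1]{\langle #1 \rangle}
\newcommand{\back}{\mathrm{back}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Scheduling Equal-Length Jobs\\ with Bounded Preemption Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{depth} of a preemptive schedule is the largest number of jobs
that are started but unfinished at the same moment. For $n$ equal-length
jobs with release times and deadlines on one machine, we compute in time
$O(n^2)$ the least depth needed to complete all jobs, and in time
$O(hn^7)$ a schedule of maximum weighted throughput among those of depth
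at most $h$. We also determine what the depth bound costs for such jobs in
the worst case: a fraction $1/(h+1)$ of the weighted throughput or, if no
job may be dropped, a speed-up by a factor $1+(\pi^2/6-1+o(1))/h$.
\end{abstract}


\section{Introduction}

One machine has to serve $n$ jobs of a common integer length $p$. Job $j$
has an integer release time $r_j$, an integer deadline $d_j$ and a weight
$w_j\ge 0$, all known in advance, and preemption is allowed. A job is
\emph{open} from the moment it starts until it completes. The \emph{depth}
of a schedule is the largest number of jobs that are open simultaneously.
We ask how much depth a given set of jobs needs, and what can still be
achieved when the depth is limited to a given number $h$.

Every open job has a state that must be stored. In real-time systems
these states are often kept on a shared stack~\cite{Bak91}, and for
recurrent tasks there are methods that tune a priority-driven scheduler so
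as to keep this stack small~\cite{GD07}. Depth is the corresponding
measure for an arbitrary schedule. It also quantifies a feature pointed
out by Baptiste, Chrobak, D\"urr, Jawor and Vakhania~\cite{BCDJV04}, whose
algorithm exploits the way in which earliest-deadline schedules consist of
blocks nested inside other blocks. Much of this nesting can be
unnecessary. For $p=2$, $r_j=j$ and $d_j=6n-j$, the earliest-deadline
schedule has depth $n$, although depth $1$ suffices.

The two extreme cases are classical. Depth $1$ means no preemption.
Feasibility is then decidable in polynomial time
\cite{Sim78,Car81,GJST81}, and Baptiste~\cite{Bap99} maximizes the
\emph{weighted throughput}, the total weight of completed jobs, in time
$O(n^7)$. Unlimited depth gives the problem
$(1|r_j;p_j{=}p;\text{pmtn}|\sum w_jU_j)$, which is solved in time
$O(n^4)$ in~\cite{BCDJV04}. We know of no earlier work on the values of
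$h$ in between.

The usual compromise between the two extremes is to limit the
\emph{number} of preemptions instead. Alon, Azar and Berlin~\cite{AAB21}
show that, for arbitrary job lengths, allowing only $k\ge1$ preemptions
per job costs a worst-case factor $\Theta(\log_{k+1}n)$ in weighted
throughput. Such a limit makes feasibility strongly NP-hard even for equal
lengths. (Given a 3-Partition instance with $3m$ numbers of sum $mp$, use
jobs with $d_j=r_j+p$ to separate gaps of these lengths, add $m$ jobs that
may run in all gaps, and take $k=2$.)

We show that a limit on depth keeps the problem tractable for every $h$.
Our main tool is a Hall-type characterization of the job sets that can be
scheduled with depth $h$ (Section~\ref{sec:criterion}). It yields an
$O(n^2)$-time algorithm for the minimum depth (Section~\ref{sec:depth}).
Section~\ref{sec:dp} gives a dynamic program for throughput. For each
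fixed $h$, its running time equals the best published bound that we know
for $h=1$; see Figure~\ref{fig:complexity}.

\begin{figure}[htbp]
\begin{center}\small
\begin{tabular}{llll}\hline
 & depth $1$ & depth $h$ [this paper] & unlimited depth\\ \hline
feasibility & $O(n\log n)$ \cite{GJST81} & $O(n^2)$
   & $O(n\log n)$ \cite{Hor74}\\
throughput, unit weights & $O(n^5)$ \cite{CDJKK06} & $O(hn^5)$
   & $O(n\log n)$ \cite{Law94}\\
weighted throughput & $O(n^7)$ \cite{Bap99} & $O(hn^7)$
   & $O(n^4)$ \cite{BCDJV04}\\ \hline
\end{tabular}
\caption{Running times for equal-length jobs on one machine.}
\label{fig:complexity}
\end{center}
\end{figure}

In Section~\ref{sec:price} we use the characterization to find the
worst-case cost of the limit, over all instances and all $p$. Depth $h$
always retains a fraction $h/(h+1)$ of the optimal weighted throughput,
and no larger fraction is guaranteed. Alternatively, one can keep all jobs
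and use a machine that is faster by a factor $1+\eps$. The depth that a
feasible set may then require is bounded independently of $n$, and its
maximum is
\[
 \Big(\frac{\pi^2}{6}-1\Big)\frac1\eps+O(\eps^{-1/3}).
\]


\section{Preliminaries}

\paragraph{Terminology and notation.}
We divide all times by $p$. Thus every job has length $1$, and times are
rational. We assume that $d_j\ge r_j+1$ and that $d_1\le\dots\le d_n$. The
interval $[r_j,d_j]$ is the \emph{window} of $j$. Arithmetic operations,
including rounding, take unit time.

A \emph{schedule} $S$ of a set $\calJ$ of jobs assigns pairwise disjoint
sets $S(j)\subseteq[r_j,d_j)$ to the jobs $j\in\calJ$. Each $S(j)$ is a
finite union of intervals $[x,y)$ with rational endpoints and has total
length $1$. (Our algorithms switch jobs only at multiples of $1/p$, so
they apply equally to the discrete-time model of~\cite{BCDJV04}.) We write
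$B_j$ and $C_j$ for the start and the completion time of $j$, and call
$[B_j,C_j)$ its \emph{span}. The depth of $S$ is the largest number of
spans with a common point.

The set $\calJ$ is \emph{feasible} if it has a schedule. Its \emph{depth}
$\delta(\calJ)$ is the least depth of such a schedule, with
$\delta(\emptyset)=0$ and with $\delta(\calJ)=\infty$ for infeasible
$\calJ$. Passing to a subset cannot increase the depth. The total weight
of $\calJ$ is $w(\calJ)$. Let
\[
 \calJ[s,t]=\{j\in\calJ: s\le r_j,\ d_j\le t\},\qquad
 N(s,t)=|\calJ[s,t]|.
\]
We use the standard fact that $\calJ$ is feasible if and only if
$N(s,t)\le t-s$ for all $s\le t$ \cite{Hor74}.

\paragraph{Canonical schedules.}
In a given schedule, job $i$ is \emph{nested} in job $j$ if $B_j<r_i$ and
$d_i<C_j$. Note that this concerns the whole window of $i$, and not only
its span. A job that is nested in no other job is a \emph{root}. A schedule
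is \emph{canonical} if it has four properties:
\begin{description}
\item{(c1)} If the spans of two jobs intersect, then one of the jobs is
nested in the other.
\item{(c2)} No span contains idle time.
\item{(c3)} If $i<j$ and $r_i\le B_j$, then $C_i\le B_j$.
\item{(c4)} Each root starts at its release time or at the completion
time of another root.
\end{description}
By (c1) and (c2), the spans of the roots partition the busy time, and the
span of a root with $a$ nested jobs has length $a+1$. By (c4), roots start
and complete at times of the form $r_i+a$ with $a\in\{0,\dots,n\}$.

\begin{lemma}\label{lem:canonical}
Every feasible set $\calJ$ has a canonical schedule of depth
$\delta(\calJ)$.
\end{lemma}

\begin{proof}
Take a schedule of depth $\delta(\calJ)$. Cut time into equal
\emph{ticks}, whose length divides $1$, all input times and all endpoints
in this schedule. There are finitely many schedules of depth
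$\delta(\calJ)$ that consist of whole ticks. Among them consider those of
least total span length. Write each as a word with one letter per tick,
where idling counts as larger than every job number, and let $S$ be the
lexicographically first one.

For jobs $i\ne j$, let $[x,y)$ be the smallest interval containing
$S(i)\cup S(j)$. The \emph{$(i,j)$-exchange} gives the first half of
$S(i)\cup S(j)$ to $i$ and the second half to $j$. Then $i$ completes no
later and $j$ starts no earlier than before, so the result is a schedule
whenever $r_i\le x$ and $y\le d_j$. The two new spans are disjoint and lie
in the union of the two old ones. Hence neither the depth nor the total
span length grows, and the latter drops if the old spans intersect.

For (c1), let the spans of $i$ and $j$ intersect, with $x=B_j$. Neither
exchange can give a schedule. As $r_j\le x$, the failure of the
$(j,i)$-exchange means that $d_i<y$, so $y=C_j\le d_j$. The failure of the
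$(i,j)$-exchange then means that $r_i>x$. Thus $i$ is nested in $j$.

For (c2), if the span of $j$ contained an idle tick, we could shorten it
by moving the last tick of $j$ there. For (c3), the $(i,j)$-exchange gives
a schedule, and its word is smaller unless $C_i\le B_j$.

For (c4), let $j$ be a root with $B_j>r_j$. If the tick before $B_j$ is
idle, it lies in no span. Moving the last tick of $j$ there makes the word
smaller, and increases neither the depth nor the total span length. So
this tick is busy. It then lies in the span of another root, which must
complete at $B_j$.
\end{proof}


\section{A Characterization of Depth}\label{sec:criterion}

A \emph{slot} is an interval $[x,x+1)$, and a \emph{slot system} is a set
of pairwise disjoint slots. Given $\calJ$, a slot system \emph{serves} the
interval $[s,t]$ if at least $N(s,t)$ of its slots lie in $[s,t]$. By
Hall's theorem, $\calJ$ has a non-preemptive schedule if and only if some
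slot system serves all intervals. This fact underlies, for example, the
approach in~\cite{DH11}. We show that for depth $h$ one only has to
disregard the intervals whose own jobs need less depth.

Call $[s,t]$ \emph{$h$-deep} if $\delta(\calJ[s,t])\ge h$. If
$\calJ[s,t]\neq\emptyset$, we can shrink $[s,t]$ until $s$ is a release time
and $t$ is a deadline, without changing $\calJ[s,t]$. So it is always
enough to serve intervals of this form.

\begin{theorem}\label{thm:criterion}
Let $h\ge1$. A set $\calJ$ of equal-length jobs satisfies
$\delta(\calJ)\le h$ if and only if some slot system serves all $h$-deep
intervals.
\end{theorem}

\begin{proof}
Suppose that $\delta(\calJ)\le h$. Take a canonical schedule of depth at
most $h$, and cut the span of each root into slots. Let $[s,t]$ be
$h$-deep and let $j$ be a root. We cannot have both $B_j<s$ and $t<C_j$.
Otherwise $j\notin\calJ[s,t]$ would be open throughout $[s,t]$, and
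$\calJ[s,t]$ would be scheduled with depth at most $h-1$. Thus the
intersection of $[s,t)$ with the span of $j$ is a prefix or a suffix of
this span, possibly empty. If its length is $L$, it contains $\floor{L}$
slots, while at most $\floor{L}$ jobs of $\calJ[s,t]$ run in the span of
$j$. Summing over all roots shows that $[s,t]$ is served.

For the converse, we may assume that the slot system is finite. Let its
slots start at $x_1<\dots<x_m$, and put $x_0=-\infty$ and
$x_{m+1}=+\infty$. For a job $j$, let $\alpha_j$ be the largest index with
$x_{\alpha_j}<r_j$, and $\beta_j$ the smallest index with
$d_j<x_{\beta_j}+1$. Since $d_j\ge r_j+1$, we have $\alpha_j<\beta_j$. The
slots in the window of $j$ are those with indices strictly between
$\alpha_j$ and $\beta_j$. For $0\le a\le b\le m+1$ define
\[
 \calJ_{a,b}=\{j\in\calJ: a\le\alpha_j,\ \beta_j\le b\}
  =\{j\in\calJ: x_a<r_j,\ d_j<x_b+1\}.
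\]
Call $(a,b)$ \emph{crowded} if $|\calJ_{a,b}|\ge b-a$. In particular,
$(a,a)$ is crowded.

If $(a,b)$ is crowded then $\delta(\calJ_{a,b})\le h-1$. Indeed, suppose
that $\calJ_{a,b}\ne\emptyset$, and let $[s,t]$ be the smallest interval
containing its windows. Then $\calJ[s,t]=\calJ_{a,b}$, and $[s,t]$ contains
at most $b-a-1$ slots. So this interval is not served, and therefore it is
not $h$-deep.

We now split the indices $0,\dots,m+1$ into consecutive \emph{groups}
$G_0,G_1,\dots$. If $a$ is the first index not yet used, the next group is
$\{a,\dots,b\}$, where $b$ is the largest index such that $(a,b)$ is
crowded. The jobs in $\calJ_{a,b}$ are the \emph{residents} of this group.
A group $G$ has at least $|G|-1$ residents, and we call it \emph{free} if
it has exactly that many. A job $j$ is a resident of a group exactly when
$\alpha_j$ and $\beta_j$ both belong to it. So a non-resident $j$ has
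$\alpha_j\in G_{u_j}$ and $\beta_j\in G_{v_j}$ for some $u_j<v_j$.

We claim that the non-residents can be matched to distinct free groups,
with each $j$ matched to some $G_q$ such that $u_j<q<v_j$. These ranges
are intervals. By Hall's theorem it is therefore enough to show, for all
$u<v$, that the number of non-residents with $u\le u_j$ and $v_j\le v$ is
at most the number of free groups strictly between $G_u$ and $G_v$.

Let $a$ be the first index of $G_u$, let $b$ be the last index of $G_v$,
and let $f$ be the number of free groups among $G_u,\dots,G_v$. By the
choice of $G_u$, the pair $(a,b)$ is not crowded, so
$|\calJ_{a,b}|\le b-a-1$. The groups $G_u,\dots,G_v$ have at least
$(b-a+1)-f$ residents, all in $\calJ_{a,b}$. Hence $\calJ_{a,b}$ contains
at most $f-2$ non-residents. At least $f-2$ free groups lie strictly
between $G_u$ and $G_v$, which proves the claim.

To build the schedule, give each group $\{a,\dots,b\}$ the time interval
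$[x_a,x_b+1)$. These intervals are disjoint, and each contains the windows
of its residents. Schedule the residents of each group with depth at most
$h-1$. If a job $j$ is matched to the group, then the group's interval
lies in the window of $j$, has length at least $b-a+1$, and holds only
$b-a$ residents. We run $j$ in its idle time. The resulting schedule has
depth at most $h$.
\end{proof}


\section{An $O(n^2)$-Time Algorithm for Minimum Depth}\label{sec:depth}

Let $\calJ\neq\emptyset$ be feasible; this is easily tested first. We will
compute the depths of all sets $\calJ[s,t]$, from smaller to larger
intervals. To look for slot systems we adapt the forbidden regions of
Garey, Johnson, Simons and Tarjan~\cite{GJST81}. By
Theorem~\ref{thm:criterion}, only deep intervals should give rise to such
regions.

In this section a \emph{pair} $(s,t)$ consists of a release time $s$ and a
deadline $t\ge s$. We write $\delta(s,t)=\delta(\calJ[s,t])$, and call the
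pair $h$-deep if $\delta(s,t)\ge h$. A pair $(s',t')$ is \emph{inside}
$(s,t)$ if $s\le s'$ and $t'\le t$. For a finite union $F$ of bounded open
intervals, let
\[
 \back_F(y)=\max\{x : x\le y-1,\ x\notin F\}.
\]
This value is non-decreasing in $y$, and it cannot increase when $F$
grows. The $q$-fold iterate is denoted by $\back_F^q$.

\medskip\noindent
{\it Values $F_h(s,t)$ and $c_h(s,t)$.\ }
For $h\ge1$ we define, in order of decreasing $s$,
\begin{eqnarray*}
 F_h(s,t) &=& \bigcup\big\{\,(c_h(s',t')-1,\ s') \;:\;
   (s',t')\text{ is $h$-deep},\ s'>s,\ t'\le t\,\big\},\\
 c_h(s,t) &=& \back_{F_h(s,t)}^{N(s,t)}(t).
\end{eqnarray*}
The members of the union are open intervals, possibly empty. The intended
meaning is that no slot may start in $F_h(s,t)$, and that the first of the
slots serving $[s,t]$ must start by time $c_h(s,t)$. For $s\le s'$, the
sets $F_h(s,t)$ and $F_h(s',t)$ agree on $[s',\infty)$. Consequently,
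\begin{equation}\label{eq:prefix}
 s\le s'\le c_h(s',t)\quad\text{implies}\quad
 \back_{F_h(s,t)}^{N(s',t)}(t)=c_h(s',t).
\end{equation}

\paragraph{Algorithm {\sc Depth}.}
Let $s^+$ be the next release time after $s$, and $t^-$ the last deadline
before $t$. The algorithm fills two tables $\Delta$ and $\mu$. Entries of
$N$ and $\Delta$ whose arguments do not form a pair are $0$, and
$\Delta(s,t)=0$ if $N(s,t)=0$. The algorithm also keeps a time $z$ and a
queue $Q$ of open intervals. A \emph{step} decreases $z$ by $1$ and then,
as long as $Q$ has a first interval $(a,b)$ with $b>z$, removes this
interval and replaces $z$ by $\min\{z,a\}$. A \emph{reset} empties $Q$ and
sets $z$ to $t-N(s,t)$.

\begin{center}
\begin{minipage}{5.6in}
\begin{tabbing}
\hskip 0.3in\= \hskip 0.3in\= \kill
{\bf for} each deadline $t$, in increasing order, {\bf do}\\
\> {\bf for} each release time $s$ with $N(s,t)>0$, in decreasing order,
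   {\bf do}\\
\>\> $h\leftarrow\max\{1,\ \Delta(s^+,t),\ \Delta(s,t^-)\}$\\
\>\> {\bf if} $h=\Delta(s^+,t)$ {\bf then} make $N(s,t)-N(s^+,t)$ steps
   {\bf else} reset\\
\>\> {\bf if} $z<s$ {\bf then} increase $h$ by $1$ and reset\\
\>\> $\Delta(s,t)\leftarrow h$\\
\>\> {\bf if} $h=\Delta(s,t^-)$ {\bf then}
   $\mu(s,t)\leftarrow\min\{z,\mu(s,t^-)\}$ {\bf else}
   $\mu(s,t)\leftarrow z$\\
\>\> append the interval $(\mu(s,t)-1,\ s)$ to $Q$\\
{\bf return} $\Delta(\min_j r_j,\ \max_j d_j)$
\end{tabbing}
\end{minipage}
\end{center}

\begin{theorem}\label{thm:depth}
For a feasible set $\calJ$ of $n$ equal-length jobs, Algorithm~{\sc Depth}
computes $\delta(\calJ)$ in time $O(n^2)$. A schedule of this depth can be
found in time $O(\delta(\calJ)\,n^2)$.
\end{theorem}

\begin{proof}
The values $N(s,t)$ can be tabulated in time $O(n^2)$. For each $t$ the
algorithm makes at most $n$ steps and appends at most $n$ intervals, each
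of which is removed at most once. This gives the first time bound.

Correctness rests on two claims, valid for every $h\ge1$ and every pair
$(s,t)$. Define the \emph{greedy system} of $(s,t)$ as follows. Its first
slot starts at the earliest time $x\ge s$ outside $F_h(s,t)$. Each further
slot starts at the earliest time outside $F_h(s,t)$ at which the previous
slot has ended.
\begin{description}
\item{Claim~1:} If $\delta(s,t)\le h$, then $c_h(s',t')\ge s'$ for all
pairs $(s',t')$ inside $(s,t)$.
\item{Claim~2:} If $c_h(s',t')\ge s'$ for all pairs $(s',t')$ inside
$(s,t)$, then the greedy system serves $[s',t']$ for all $h$-deep pairs
inside $(s,t)$. Hence $\delta(s,t)\le h$, by Theorem~\ref{thm:criterion}.
\end{description}
In proving them we omit $h$ from the notation.

\medskip
We begin with Claim~1. If $(s',t')$ is not deep, then $F(s',t')=\emptyset$
and $c(s',t')=t'-N(s',t')\ge s'$ by feasibility. For the deep pairs, take
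the slot system that Theorem~\ref{thm:criterion} provides for
$\calJ[s,t]$. We show, in order of decreasing $s'$, that some slot starts
in $[s',c(s',t')]$. Once this is known for a pair, no slot can start in
$(c(s',t')-1,s')$, since the two slots would overlap. So, by induction, no
slot starts in $F(s',t')$. It follows that the $q$-th last slot in
$[s',t']$ starts no later than $\back^q_{F(s',t')}(t')$. As $[s',t']$ is
served, we can take $q=N(s',t')$, which completes the induction.

\medskip
For Claim~2, let $F=F(s,t)$ and $e(s',t')=\back_F^{N(s',t')}(t')$. Fix a
release time $s'\ge s$ that occurs in a deep pair inside $(s,t)$, and let
$\gamma\ge s'$ be the least value of $c(s',t')$ over these pairs. We first
prove that
\begin{equation}\label{eq:dominate}
 e(s',t')\ge\gamma\qquad\text{for all $t'\le t$ such that $(s',t')$ is deep,}
\end{equation}
by induction in order of decreasing $t'$.

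Let $z_q=\back^q_{F(s',t')}(t')$ for $0\le q\le N(s',t')$. All these times
are at least $c(s',t')\ge\gamma\ge s'$. Note that $F(s',t')\subseteq F$. If
no $z_q$ with $q\ge1$ lies in $F$, then $e(s',t')=c(s',t')$ and we are
done. Otherwise take the least $q\ge1$ with $z_q\in F$. Then
$z_{q-1}=\back_F^{q-1}(t')$, and
\[
 c(\sigma,\tau)-1<z_q<\sigma
\]
for some deep pair $(\sigma,\tau)$ inside $(s,t)$. Here $\sigma>s'$, and so
$z_q\notin F(s',t')$ forces $\tau>t'$. Moreover $q>N(\sigma,t')$. This is
clear if $N(\sigma,t')=0$, and otherwise \eqref{eq:prefix} gives
$z_{N(\sigma,t')}=c(\sigma,t')\ge\sigma>z_q$.

Put $q'=N(\sigma,\tau)+1$. Since $F(\sigma,\tau)\subseteq F$, the time
$\back_F^{q'}(\tau)$ is at most $c(\sigma,\tau)-1<z_q\le z_{q-1}-1$. It lies
outside $F$, and therefore
\[
 \back_F^{q'}(\tau)\le\back_F^{q}(t').
\]
Counting the jobs released in $[s',\sigma)$, we also get
\[
 N(s',t')-q\;\le\;N(s',t')-N(\sigma,t')-1\;\le\;N(s',\tau)-q'.
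\]
Thus the iteration from $\tau$ is at least as far to the left as the one
from $t'$, and has at least as many steps remaining. So
$e(s',t')\ge e(s',\tau)$. The pair $(s',\tau)$ is deep, and
\eqref{eq:dominate} follows by induction.

Now let $x$ be the first start time in the greedy system with $x\ge s'$. It
is the earliest time outside $F$ that is at least $y$, where either $y=s$,
or $y=x'+1$ for the preceding start time $x'$. In the first case
$y\le\gamma$. In the second case $s\le x'<s'$, so
$(\gamma-1,s')\subseteq F$, and $x'\notin F$ again gives $y\le\gamma$. Let
$(s',t')$ be deep, with $t'\le t$. As $e(s',t')\notin F$, inequality
\eqref{eq:dominate} yields $x\le e(s',t')$. By induction on $q$, for
$0\le q<N(s',t')$ the $q$-th start time after $x$ is at most
$\back_F^{N(s',t')-q}(t')$. So $N(s',t')$ slots lie in $[s',t']$, proving
Claim~2.

\medskip
We turn to the algorithm. We show that after $(s,t)$ has been processed,
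the following holds for $h=\delta(s,t)$:
\begin{description}
\item{(i1)} $\Delta(s,t)=h$ and $z=c_h(s,t)$.
\item{(i2)} $\mu(s,t)$ is the least $c_h(s,t')$ over the $h$-deep pairs
$(s,t')$ with $t'\le t$.
\item{(i3)} The intervals appended since the last reset are
$(\mu(s',t)-1,s')$, for the release times $s'\ge s$ with $\delta(s',t)=h$.
\end{description}
Let $h$ be the value chosen in the first line of the loop. Then
$\delta(s,t)\ge h$, and every other pair inside $(s,t)$ has depth at most
$h$. We check that the second line sets $z$ to $c_h(s,t)$. If
$\delta(s^+,t)<h$, then $F_h(s,t)=\emptyset$ and the reset does this.
Otherwise $z=c_h(s^+,t)\ge s^+$ beforehand, by (i1) and Claim~1. By (i2)
and (i3), the intervals appended since the last reset have union
$F_h(s,t)$. Those already removed lie to the right of $z$, and the others
are queued by decreasing right endpoint. So each step applies
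$\back_{F_h(s,t)}$ to $z$, and by \eqref{eq:prefix} the result is
$c_h(s,t)$.

By Claim~1, all other pairs $(s',t')$ inside $(s,t)$ have
$c_h(s',t')\ge s'$. Hence, by the two claims, $\delta(s,t)=h$ if and only if
$z\ge s$. If $z<s$, observe that $F_{h+1}(s',t')=\emptyset$ for all pairs
inside $(s,t)$. Feasibility and Claim~2 then give $\delta(s,t)=h+1$, and
$c_{h+1}(s,t)=t-N(s,t)$. This proves (i1). Property (i2) follows from the
update of $\mu$. Property (i3) holds because a reset occurs exactly when
$\delta(s,t)>\delta(s^+,t)$.

\medskip
It remains to construct a schedule. Take $h=\delta(\calJ)$ and the greedy
system of the outermost pair. It avoids a union of at most $n$ intervals,
given by the table $\mu$. So it consists of $O(n)$ runs of adjacent slots,
which can be found in time $O(n^2)$.

We thin it out in two independent passes. In the first, each job in turn
marks the earliest slot that starts at or after its release time and is
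not yet marked in this pass. In the second, each job likewise marks the
latest available slot that ends by its deadline, if there is one. The at
most $2n$ marked slots still serve every interval $[s,t]$ that was served
before. This is clear if all slots in $[s,t]$ are marked. Otherwise let
$[x,x+1)\subseteq[s,t]$ be unmarked. A job of $\calJ[s,t]$ with $r_j\le x$
marked a slot in $[s,x]$ in the first pass. Any other job of $\calJ[s,t]$
has $d_j>x+1$, and marked a slot in $[x+1,t]$ in the second pass. These
slots are all distinct.

Now follow the proof of Theorem~\ref{thm:criterion}. The marking, the
groups and the matching (which can be found greedily, as the ranges are
intervals) take time $O(n^2)$. The sets of residents are disjoint and have
smaller depth, and we schedule them recursively. There are at most
$\delta(\calJ)$ levels of recursion, each costing $O(n^2)$ in total.
\end{proof}


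\section{An $O(hn^7)$-Time Algorithm for Weighted Throughput}\label{sec:dp}

We now drop the assumption that all jobs can be completed, and look for a
heaviest set of depth at most $h$. As in Baptiste's non-preemptive
algorithm~\cite{Bap99}, we split a schedule at the start of its least
urgent job. The jobs nested in a root form an independent instance of
depth $h-1$. By an integrality argument like the one in~\cite{BCDJV04},
they always leave enough room for the root, so we do not need to count
them.

Put $d_{n+1}=\infty$ and
$\Theta=\{r_i+a : 1\le i\le n,\ a=-1,0,\dots,n\}$. For $x<y$ in $\Theta$,
let $V_h(x,y)$ be the largest weight of a set of depth at most $h$ whose
windows lie in the open interval $(x,y)$. Thus $V_0=0$.

Fix $h\ge1$. A \emph{$(k,x,y)$-set} is a subset of $\{1,\dots,k\}$ that has
all its release times in $(x,y)$ and has a schedule of depth at most $h$
within $[x,y)$. It is \emph{extensible} if such a schedule still exists
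after adding an \emph{extra job}, to be run within
$[x,\min\{y,d_{k+1}\})$. For $0\le k\le n$ and $x<y$ in $\Theta$ we compute
values $Y^k(x,y)$ and $X^k(x,y)$, which will be weights of $(k,x,y)$-sets
and of extensible $(k,x,y)$-sets, respectively. Let $\last(x,y)$ be the
largest $z\in\Theta$ such that $z\le y$ and $z-x$ is a positive integer.
Undefined terms and empty maxima count as $-\infty$.

\medskip\noindent
{\it Values $X^k(x,y)$.\ } These are given by
\[
X^k(x,y)=\max\left\{\begin{array}{ll}
 V_{h-1}\big(x,\ \last(x,\min\{y,d_{k+1}\})\big) & \quad(X1)\\[2mm]
 X^{k-1}(x,y) & \quad(X2)\\[2mm]
 \displaystyle\max_{z\in\Theta:\ x<r_k\le z<y}
   \big\{X^{k-1}(x,z)+w_k+X^{k-1}(z,y)\big\} & \quad(X3)
\end{array}\right.
\]
where only (X1) is used for $k=0$.

\medskip\noindent
{\it Values $Y^k(x,y)$.\ } We set $Y^0(x,y)=0$ and, for $k\ge1$,
\[
Y^k(x,y)=\max\left\{\begin{array}{ll}
 Y^{k-1}(x,y) & \quad(Y1)\\[2mm]
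 \displaystyle\max_{z\in\Theta:\ x<r_k\le z<y}
   \big\{Y^{k-1}(x,z)+w_k+X^{k-1}(z,y)\big\} & \quad(Y2)
\end{array}\right.
\]

\paragraph{Algorithm {\sc Select}.}
The algorithm works in rounds $h=1,2,\dots$, up to the given depth bound.
Round $h$ computes $X^k$ and $Y^k$ for $k=0,\dots,n$. It then records
$Y^k(x,y)$ as the value of $V_h(x,y)$, where $k$ is the number of jobs with
$d_j<y$. After the last round the algorithm returns
$Y^n(\min\Theta,\max\Theta)$. A schedule is recovered by tracing back the
choices that attained the maxima.

\begin{theorem}\label{thm:dp}
For $n$ equal-length jobs and any $h\ge1$, Algorithm~{\sc Select} finds a
maximum-weight set of depth at most $h$ in time $O(hn^7)$. If all weights
are $1$, the time can be reduced to $O(hn^5)$.
\end{theorem}

\begin{proof}
Since $|\Theta|=O(n^2)$, a round computes $O(n^5)$ values, each in time
$O(n^2)$. For correctness, assume that the recorded values of $V_{h-1}$ are
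right. We prove two claims about round $h$.
\begin{description}
\item{Claim~1:} $Y^k(x,y)$ is the weight of a $(k,x,y)$-set, and
$X^k(x,y)$, if finite, is the weight of an extensible $(k,x,y)$-set.
\item{Claim~2:} If $\calK\subseteq\{1,\dots,k\}$ has all release times
after $x$, and has a canonical schedule of depth at most $h$ that ends by
time $y$, then $w(\calK)\le Y^k(x,y)$.
\end{description}
Together with Lemma~\ref{lem:canonical}, they show that the recorded
values of $V_h$ are right. They also show that the returned value is
optimal, because all jobs are released after $\min\Theta$ and every
canonical schedule ends by $\max\Theta$.

\medskip
Claim~1 is proved by induction on $k$. The value $Y^0$ and the cases (X2)
and (Y1) are immediate. In case (X1), let
$z=\last(x,\min\{y,d_{k+1}\})$ and let $\calK$ attain $V_{h-1}(x,z)$. Its
deadlines are smaller than $d_{k+1}$, so $\calK\subseteq\{1,\dots,k\}$. Its
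windows lie in the open interval $(x,z)$, so $|\calK|<z-x$. Both numbers
are integers. Hence a schedule of $\calK$ of depth at most $h-1$ leaves at
least one unit of idle time in $[x,z)$, and we run the extra job there.

In cases (X3) and (Y2), take the sets and schedules that the induction
provides for $(x,z)$ and $(z,y)$. The sets are disjoint, because their
release times are separated by $z$, and neither contains $k$. The extra job
of the second schedule runs within $[z,d_k)\subseteq[r_k,d_k)$, so job $k$
can take its place. Concatenating the two schedules gives what is
required.

\medskip
For Claim~2, let $j_1,\dots,j_m$ be the roots of the canonical schedule,
with start times $b_1<\dots<b_m$, and put $b_0=x$ and $b_{m+1}=y$. These
times belong to $\Theta$, and so do the completion times of the roots. For
$0\le u<v\le m+1$, let $\calK_{u,v}$ consist of the jobs run in
$[b_u,b_v)$, with $j_u$ left out if $u\ge1$. Let $l\in\{0,\dots,n\}$ be such
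that $j_q\le l$ whenever $u<q<v$. We show:
\begin{description}
\item{(2y)} If $u=0$, then $w(\calK_{u,v})\le Y^l(b_u,b_v)$.
\item{(2x)} If $u\ge1$, $l<j_u$ and $C_{j_u}\le d_{l+1}$, then
$w(\calK_{u,v})\le X^l(b_u,b_v)$.
\end{description}
Claim~2 is (2y) with $v=m+1$ and $l=k$. We use induction on $v-u$.

Let $v=u+1$. In (2y) the set is empty. In (2x) it consists of the jobs
nested in $j_u$, so its weight is at most $V_{h-1}(b_u,C_{j_u})$. The
difference $C_{j_u}-b_u$ is a positive integer, and
$C_{j_u}\le\min\{b_v,d_{l+1}\}$. Since $V_{h-1}$ is non-decreasing in its
second argument, (X1) gives the bound.

Let $v>u+1$, and let $i=j_q$ be the largest of $j_{u+1},\dots,j_{v-1}$. We
have $b_u<r_i\le b_q<b_v$. For $u=0$ the first inequality is an assumption
of Claim~2. For $u\ge1$ it follows from (c3), because $i\le l<j_u$ and $i$
runs after $j_u$. The induction hypothesis applies to $(u,q)$ with $i-1$
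in place of $l$; if $u\ge1$, this is because $C_{j_u}\le b_q\le d_i$.
Statement (2x) applies to $(q,v)$ with $i-1$ in place of $l$, because
$C_i\le d_i$. Finally,
\[
 w(\calK_{u,v})=w(\calK_{u,q})+w_i+w(\calK_{q,v}).
\]
By (Y2) or (X3), this is at most $Y^i(b_u,b_v)$ or $X^i(b_u,b_v)$,
respectively. By (Y1) or (X2), we may replace $i$ by $l$.

\medskip
For unit weights we search over values rather than over times, an idea
from~\cite{CDJKK06}. After computing a table $X^k$ or $Y^k$, replace each
entry at $(x,y)$ by the largest entry at any $(x',y')$ with
$x\le x'<y'\le y$. This takes time $O(n^4)$ and preserves Claim~1. It also
preserves Claim~2, whose proof uses only that each entry is at least every
term of its recurrence.

Consider now a finite term $T(x,z)+1+X^{k-1}(z,y)$ of (X3) or (Y2), where
$T$ is $X^{k-1}$ or $Y^{k-1}$. Let $a=T(x,z)$ and $b=X^{k-1}(z,y)$. Let
$z'\ge r_k$ be the first point of $\Theta$ with $T(x,z')\ge a$, and let $y'$
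be the first point with $X^{k-1}(z',y')\ge b$. Then $z'\le z$, and $y'\le y$
because $X^{k-1}(z',y)\ge X^{k-1}(z,y)$. The term for $(x,z',y')$ is at
least as large as the given one, and the replacement carries it to the
entry $(x,y)$. So it suffices to evaluate one term for each of the $O(n^4)$
triples $(x,a,b)$. The points $z'$ and $y'$ are tabulated by one scan of
the tables, and $\last$ is precomputed. Each $k$ then costs $O(n^4)$, and a
round costs $O(n^5)$.
\end{proof}


\section{The Price of Bounded Depth}\label{sec:price}

Both results of this section come from applying
Theorem~\ref{thm:criterion} to very simple slot systems. The \emph{grid}
with \emph{phase} $\theta$ consists of the slots $[\theta+a,\theta+a+1)$ for
all integers $a$. We regard phases as points on a circle of length $1$,
and write $\fracpart{x}=x-\floor{x}$. The first grid point at or after $s$
is $s+\fracpart{\theta-s}$. Hence, for $N(s,t)\ge1$, the grid serves $[s,t]$
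if and only if
\begin{equation}\label{eq:grid}
 \fracpart{\theta-s}\le t-s-N(s,t).
\end{equation}

\paragraph{Dropping jobs.}
As in~\cite{AAB21}, we remove jobs according to their position in the
forest formed by the spans. For equal lengths, removing a single level
lets all levels above it collapse into one.

\begin{theorem}\label{thm:weight}
For $h\ge1$, every feasible set $\calJ$ of equal-length jobs has a subset
of depth at most $h$ and weight at least $\frac{h}{h+1}\,w(\calJ)$. The
constant cannot be improved, even for unit weights.
\end{theorem}

\begin{proof}
Take a canonical schedule of $\calJ$. The \emph{height} of a job is $1$ if
no job is nested in it, and otherwise one more than the largest height of
a job nested in it. By (c1), jobs that are open together have different
heights. Let $\calJ_c$ be the set of jobs of height $c$, for $1\le c\le h$,
and let $\calJ_{h+1}$ contain the remaining jobs. One of these $h+1$
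classes has weight at most $w(\calJ)/(h+1)$. So it is enough to show that
$\calK=\calJ-\calJ_c$ has depth at most $h$, for every $c$.

This is clear for $c=h+1$. Let $c\le h$, and let $[s,t]$ be $c$-deep for
$\calK$. The jobs of height less than $c$ form a set of depth less than
$c$, so $\calK[s,t]$ contains a job of height greater than $c$. The window
of this job contains the window of a job of height exactly $c$. Therefore
$t-s\ge|\calJ[s,t]|\ge|\calK[s,t]|+1$, and by \eqref{eq:grid} every grid
serves $[s,t]$ for $\calK$. Theorem~\ref{thm:criterion} gives
$\delta(\calK)\le c\le h$.

For tightness, take $h+1$ jobs of weight $1$ with windows $[-i/2,\,i/2]$,
for $i=1,\dots,h+1$. By induction on $i$, in any schedule of all of them
job $i$ runs in the first and the last half unit of its window. All jobs
are then open at time $0$. So with depth $h$ one job must be dropped.
\end{proof}

\paragraph{Increasing the speed.}
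For rational $\eps\in(0,1]$, call $\calJ$ \emph{$\eps$-loose} if
$(1+\eps)N(s,t)\le t-s$ for all $s\le t$. These are exactly the sets
obtained from a feasible set by speeding up the machine by a factor
$1+\eps$, with time rescaled so that jobs again have length $1$. Let
$D(\eps)$ be the supremum of their depths.

\begin{theorem}\label{thm:speed}
For equal-length jobs, $D(\eps)=(\pi^2/6-1)/\eps+O(\eps^{-1/3})$.
Consequently, the speed-up needed to schedule every feasible set with depth
at most $h$ is $1+(\pi^2/6-1+o(1))/h$ as $h\to\infty$.
\end{theorem}

\begin{proof}
For $k\ge1$ put $\lambda_k=(1-1/k)/\eps$. We will see that, while the
number of jobs is between $\lambda_k$ and $\lambda_{k+1}$, each further
unit of depth takes $k$ further jobs. The constant arises from
\[
 \sum_{k\ge1}\frac{\lambda_{k+1}-\lambda_k}{k}
 =\frac1\eps\sum_{k\ge1}\frac1{k^2(k+1)}
 =\frac1\eps\sum_{k\ge1}\Big(\frac1{k^2}-\frac1{k(k+1)}\Big)
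 =\frac{\pi^2/6-1}{\eps}.
\]
Denote this number by $\Lambda$, and let $K=\lceil\eps^{-1/3}\rceil$. The
terms with $k>K$ sum to at most $1/(\eps K^2)$.

\medskip\noindent
{\it Upper bound.\ }
Let $n_h$ be the least size of an $\eps$-loose set of depth at least $h$,
or $\infty$ if there is none. We claim that
\begin{equation}\label{eq:growth}
 \lambda_k\le n_h<\infty\quad\text{implies}\quad n_{h+1}\ge n_h+k .
\end{equation}
Let $\calJ$ be $\eps$-loose with at most $n_h+k-1$ jobs, and let $[s,t]$ be
$h$-deep, where $s$ is a release time. Subsets of $\calJ$ are
$\eps$-loose, so $N(s,t)\ge n_h$. Hence at most $k-1$ jobs are released
before $s$, which leaves at most $k$ possible values for $s$. Also,
$t-s-N(s,t)\ge\eps n_h\ge1-1/k$. By \eqref{eq:grid}, a grid can fail to
serve $[s,t]$ only if its phase lies in the open arc $(s-1/k,\,s)$. But $k$
open arcs of length $1/k$ do not cover the circle. So some grid serves all
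$h$-deep intervals; its phase can be taken rational, as the arcs have
rational endpoints. Thus $\delta(\calJ)\le h$, which proves
\eqref{eq:growth}.

Now $D(\eps)$ is the number of finite terms in $n_1,n_2,\dots$. By
\eqref{eq:growth}, at most $(\lambda_{k+1}-\lambda_k)/k+1$ of them lie in
$[\lambda_k,\lambda_{k+1})$; we use this for $k<K$. At most
$1/(\eps K^2)+1$ of them lie in $[\lambda_K,1/\eps)$. At most one is
$1/\eps$ or larger, since \eqref{eq:growth} then applies for every $k$.
Altogether,
\[
 D(\eps)\le\Lambda+\frac1{\eps K^2}+K+1.
\]

\medskip\noindent
{\it Lower bound.\ }
We give job $i$ the window $I_i=[s_i,t_i]$ of length $(1+\eps)i$, where
$s_1=0$ and $s_{i-1}-1\le s_i\le s_{i-1}$. Then
$I_1\subset I_2\subset\cdots$, and $N(s_i,t_i)=i$. An interval that
contains $i$ windows contains $I_i$, so the set is $\eps$-loose.

Suppose that jobs $1,\dots,m$ have been defined and have depth at least
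$h$, and that $m+k<\lambda_{k+1}$. A \emph{$k$-extension} adds the jobs
$i=m+1,\dots,m+k$ with
\[
 s_i=s_{i-1}-\frac1{k+1}.
\]
We claim that the depth is then at least $h+1$. Otherwise, by
Theorem~\ref{thm:criterion}, some slot system serves all of
$I_m,\dots,I_{m+k}$. Take one of its slots $[\theta,\theta+1)$ in $I_m$. For
$m\le i\le m+k$, the system has at most
$\floor{\theta-s_i}+\floor{t_i-\theta}$ slots in $I_i$, and the grid with
phase $\theta$ has exactly that many. So this grid also serves $I_i$, and
\eqref{eq:grid} gives
\[
 \fracpart{\theta-s_i}\le\eps i<\eps\lambda_{k+1}=1-\frac1{k+1}
 \qquad\text{for } m\le i\le m+k.
\]
However, the $k+1$ points $\theta-s_i$ are equally spaced on the circle, so
one of them has fractional part at least $1-1/(k+1)$. This contradiction
proves the claim.

Start with $m=1$. In stage $k=1,\dots,K$, apply $k$-extensions as long as
$m+k<\lambda_{k+1}$. Stage $k$ begins with $m\le\lambda_k+1$ and ends with
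$m\ge\lambda_{k+1}-k$. It therefore makes at least
$(\lambda_{k+1}-\lambda_k)/k-2$ extensions. Summing over the stages,
\[
 D(\eps)\ge\Lambda-\frac1{\eps K^2}-2K .
\]
Both error terms are $O(\eps^{-1/3})$. The statement about the speed-up
follows by solving $D(\eps)\le h$ for $\eps$.
\end{proof}


\section{Final Remarks}

Whether $\delta(\calJ)\le1$ can be decided in time
$O(n\log n)$~\cite{GJST81}. Algorithm~{\sc Depth} finds the depths of all
sets $\calJ[s,t]$, so a near-linear algorithm for $\delta(\calJ)$ would have
to avoid most of its table. We also do not know whether the factor $h$ in
Theorem~\ref{thm:dp} can be removed. A smaller exponent of $n$ there would
improve the non-preemptive bound, which is one of the problems raised
in~\cite{BCDJV04}.

Two extensions of the model are left open. In the first, jobs have equal
lengths but states of different sizes, and the total size of the open jobs
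is bounded. In the second, several processors share storage for $h$ open
jobs, and jobs may migrate. Our proofs do not cover the latter case, since
the exchange in Lemma~\ref{lem:canonical} uses the fact that no two jobs
run at the same time.


\end{document}
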